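\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}

\title{A Short Proof of the Dichotomy for Concurrency Constrained Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Concurrency Constrained Scheduling Dichotomy}
\institute{}

\begin{document}

\sloppy
\maketitle

\begin{abstract}
In concurrency constrained scheduling, jobs run without preemption on
arbitrarily many machines, and jobs that are adjacent in a given conflict graph
may not overlap in time. Bodlaender, Hermelin, and van Leeuwen classified the
standard variants of this problem, with job data in unary, as either
fixed-parameter tractable or XALP-complete for the parameter treewidth
(XNLP-complete for pathwidth).

\hspace{15pt}
We give a shorter proof of the whole classification, including its weighted
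cases. On the algorithmic side, one counting argument replaces three separate
structural bounds on treewidth, pathwidth, and treedepth. On the hardness side,
we again start from \textsc{Precoloring Extension}. Both reductions to total
completion time now come from a single lemma and add only jobs of degree one,
and the reduction to makespan needs no case analysis. As is customary, the
completeness statements assume that a decomposition is part of the input.

\keywords{treewidth \and scheduling \and parameterized complexity \and
conflict graphs \and FPT \and XALP}
\end{abstract}

\section{Introduction}
\label{section:introduction}

An instance of concurrency constrained scheduling consists of $n$ jobs and a
\emph{conflict graph} $G$ whose vertices are the jobs. Job $j$ has a processing
time $p_j\geq 1$, a release time $r_j\geq 0$, a due date $d_j$, and a weight
$w_j\geq 0$. These numbers are integers, given in unary. A \emph{schedule}
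assigns an integer completion time $C_j$ to each job $j$, which then runs in
the interval $[C_j-p_j,C_j)$. The schedule is \emph{feasible} if no job starts
before its release time and adjacent jobs run in disjoint intervals. There is
no limit on the number of machines. If all $p_j=1$ and all $r_j=0$, the
feasible schedules are the proper colorings of $G$ with positive integers.

Put $L_j=C_j-d_j$ and $T_j=\max\{0,L_j\}$. The eight \emph{standard objectives},
all to be minimized, are
\[
C_{\max}=\max_j C_j,\qquad \sum_j C_j,\qquad L_{\max}=\max_j L_j,\qquad \sum_j T_j,
\]
and their weighted versions $WC_{\max}=\max_j w_jC_j$, $\sum w_jC_j$,
$WL_{\max}=\max_j w_jL_j$, and $\sum w_jT_j$. We name problems in three-field
notation~\cite{Graham} as in~\cite{BHL}. For instance,
\threefield{P_n}{conc,p_j=1,r_j\geq 0}{\sum C_j} has unit jobs with release
times, while \threefield{P_n}{conc}{C_{\max}} has arbitrary processing times
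and all $r_j=0$. The model contains \textsc{Chromatic Number},
\textsc{Chromatic Sum}, and their non-preemptive multicoloring
versions~\cite{BarNoy}.

\paragraph{Bounded treewidth conflict graphs:}
Write $tw$ and $pw$ for the treewidth and pathwidth of $G$. Algorithms for
small treewidth first bound the makespan of some optimal schedule and then
apply dynamic programming. Jansen~\cite{Jansen} did this for \textsc{Chromatic
Sum}, and Halld\'orsson and Kortsarz~\cite{HK} for jobs of bounded length.
Bodlaender, Hermelin, and van Leeuwen~\cite{BHL} extended the method to all
standard objectives. They use three structural results: the bound of Telle and
Proskurowski~\cite{TP} on the Grundy number in terms of treewidth, the bound of
Dujmovi\'c, Joret, and Wood~\cite{DJW} in terms of pathwidth, and, for jobs of
unequal length, a bound on treedepth.

\paragraph{XNLP/XALP problems:}
The classes XNLP~\cite{EST,BGNS} and XALP~\cite{BGJPP} describe problems that
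can be solved by guessing one dynamic programming state per bag of a path or
tree decomposition, respectively. Hardness for either class implies
W[$i$]-hardness for every $i$. In~\cite{BHL}, the remaining scheduling variants
are shown to be complete for these classes by five reductions from
\textsc{Precoloring Extension}. Two of the reductions are immediate. The other
three, one for $C_{\max}$ and two for $\sum C_j$, each have their own gadgets
and analysis, and are the most laborious part of the proof.

\subsection*{Our results}

We reprove the dichotomy of~\cite{BHL} in the following form; see also
Table~\ref{tab:results}. The notation $O^*$ hides factors polynomial in the
input size $|I|$.

\begin{theorem}
\label{thm:main}
Consider any of the eight standard objectives, with job data in unary.
\begin{enumerate}
\item[(a)] If $r_j=0$ and $p_j\leq p$ for all jobs, an optimal schedule can be
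found in time $O^*((p\cdot tw)^{O(tw)})$. For $C_{\max}$, this holds with
arbitrary release times too.
\item[(b)] With arbitrary processing times, with or without release times, the
decision problem is XALP-complete parameterized by the width of a given tree
decomposition, and XNLP-complete parameterized by the width of a given path
decomposition. For every objective except $C_{\max}$, the same holds for unit
jobs with release times.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\begin{center}
\begin{tabular}{l|c|c}
 & $C_{\max}$ & the other seven objectives\\
\hline\hline
$r_j=0$, $p_j=1$ & $tw^{O(tw)}$ & $tw^{O(tw)}$\\
\hline
$r_j\geq 0$, $p_j=1$ & $tw^{O(tw)}$ & XALP- / XNLP-complete\\
\hline
$r_j=0$, $p_j\geq 1$ & \ XALP- / XNLP-complete\ \ & XALP- / XNLP-complete
\end{tabular}
\end{center}
\caption{The dichotomy. Completeness refers to treewidth / pathwidth, and
running times are given up to polynomial factors. Since $tw\leq pw$, each
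running time is also $pw^{O(pw)}$.}
\label{tab:results}
\end{table}

The proof differs from that of~\cite{BHL} in three places.
\begin{itemize}
\item One edge count (Lemma~\ref{lem:horizon}) bounds the makespan for unit and
non-unit jobs alike. An elementary inequality turns the resulting running time
$O^*((tw\log n)^{O(tw)})$ for unit jobs into $O^*(tw^{O(tw)})$, so pathwidth
needs no argument of its own. None of the three structural results is used.
\item For makespan, a single long job confines the whole instance to the first
half of the time horizon. After that, each deadline is enforced by one job of
degree one (Lemma~\ref{lem:deadlines}).
\item For total completion time, we do not build upper bound and lower bound
gadgets. We attach jobs of degree one whose delays make all permitted colors of
a vertex cost about the same, and all other colors cost more
(Lemma~\ref{lem:prices}). The two reductions then differ only in the formula
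that says which jobs to attach.
\end{itemize}
We rely on two outside results, both stated in
Section~\ref{section:preliminaries} and both also used in~\cite{BHL}: the
hardness of \textsc{Precoloring Extension}, and an approximation algorithm for
treewidth.

Several ideas are borrowed. From~\cite{BHL} we keep minimal schedules, dynamic
programming and its nondeterministic version, time reversal, the two immediate
reductions, and the device of pinning a job to one end of the horizon by a
neighbor of complementary length. Our edge count is the kind used to analyze
First-Fit on degenerate graphs by Irani~\cite{Irani},
Smorodinsky~\cite{Smorodinsky}, and Chang and Hsu~\cite{ChangHsu}. Enforcing
color lists through penalties in a sum objective appears in~\cite{BHL}, and
earlier in Marx's work on preemptive multicoloring of trees~\cite{Marx}.

\section{Preliminaries}
\label{section:preliminaries}

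We write $\log$ for the binary logarithm. We may assume that $G$ has an edge,
so $tw\geq 1$. Tree decompositions are rooted, and path decompositions are
rooted at an end. By Korhonen's algorithm~\cite{Korhonen}, a tree decomposition
of width at most $2tw+1$ can be computed in time $O^*(2^{O(tw)})$.

Call an objective \emph{separable} if it has the form
$\bigoplus_j\varphi_j(C_j)$, where $\oplus$ is either $+$ or $\max$, and each
$\varphi_j$ is a nondecreasing integer function computable in polynomial time.
All standard objectives are separable.

A feasible schedule is \emph{minimal} if no single job can be moved to an
earlier time without losing feasibility. Moving jobs earlier never increases a
separable objective, so some optimal schedule is minimal. In a minimal
schedule, each job starts at its release time or at the completion of a
neighbor, since otherwise it could start one unit earlier. Following these
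neighbors backwards shows that
\begin{equation}
\label{eq:trivial}
C_{\max}\leq \max_j r_j+\sum_j p_j .
\end{equation}

\paragraph{XALP-completeness:}
A problem with parameter $t$ is in XNLP if a nondeterministic machine decides
it in time $f(t)|I|^{O(1)}$ and space $f(t)\log|I|$, for a computable $f$. It is
in XALP if this is possible with an additional stack, whose size is not
charged. For statements about these classes we follow the usual convention that
a decomposition is supplied and its width is the parameter
(see~\cite[Section~2.2]{BHO}). The decision version of a scheduling problem asks
whether the optimum is at most a given number.

An instance $(H,k,\chi)$ of \textsc{Precoloring Extension} consists of a graph
$H=(V,F)$ and a proper coloring $\chi$ of some of its vertices with colors from
$\{1,\ldots,k\}$. A \emph{solution} is a proper $k$-coloring of $H$ that extends
$\chi$. Deciding whether a solution exists is XALP-complete for
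treewidth~\cite{BGJPP} and XNLP-complete for pathwidth~\cite{BGNS}.

All our reductions use the following notation. Let $N=|V|$. We assume
$k\leq N$, as otherwise there is always a solution. Set $\ell_v=u_v=\chi(v)$ if
$v$ is precolored, and $\ell_v=1$, $u_v=k$ if it is not. Let
$\Lambda_v=\{\ell_v,\ldots,u_v\}$. The solutions are exactly the proper
colorings that give each $v$ a color from $\Lambda_v$.

Each reduction starts with one unit job per vertex and with $H$ as the conflict
graph. It then applies the following two operations at most three times in
total.
\begin{itemize}
\item Add one job with arbitrary conflicts. We put this job in every bag.
\item Add any number of \emph{pendant} jobs, each in conflict with exactly one
existing job. We assign each pendant job to the first bag containing its
neighbor. A bag $B$ that is assigned $x_1,\ldots,x_s$ is replaced by the path
$B,B\cup\{x_1\},\ldots,B\cup\{x_s\}$, with the old parent joined to its first
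bag and the old children to its last.
\end{itemize}
Either operation raises the width by at most one and turns a path decomposition
into a path decomposition. All numbers and multiplicities in our constructions
are polynomial in $N$ and given by explicit formulas, so the reductions run in
logarithmic space. Thus, once a reduction is shown to preserve the answer, it
proves both XALP-hardness for treewidth and XNLP-hardness for pathwidth.

\paragraph{Tree decomposition dynamic programming:}
The next two statements are routine, and we include the proofs for completeness.

\begin{theorem}
\label{thm:dp}
Given a tree decomposition of width $t$ and an integer $T\leq |I|^{O(1)}$, a
separable objective can be minimized over the feasible schedules with
$C_{\max}\leq T$ in time $O^*(T^{t+1})$.
\end{theorem}

\begin{proof}
A \emph{local schedule} at a node $x$ is a feasible schedule of the jobs in the
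bag of $x$, with makespan at most $T$. Every job and every edge lies in a bag,
and the bags containing a job form a subtree. Hence a feasible schedule with
$C_{\max}\leq T$ is the same as a choice of one local schedule per node such
that each child agrees with its parent on their common jobs.

Call a job \emph{new} at the highest node whose bag contains it. For a local
schedule $C$ at $x$, let $D_x(C)$ be the least cost of the jobs that are new in
the subtree of $x$, over all such choices in this subtree that use $C$ at $x$.
Then
\[
D_x(C)=\bigoplus_{j\text{ new at }x}\varphi_j(C_j)\ \oplus
\bigoplus_{y\text{ child of }x}\min\{D_y(C'): C'\text{ agrees with }C\},
\]
where $\min\emptyset=\infty$. Each table has at most $T^{t+1}$ entries. We get
all minima for a child $y$ at once by grouping its entries by their values on
the jobs shared with $x$. The optimum is the least entry at the root, and
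tracing back the minima gives a schedule.
\qed
\end{proof}

\begin{corollary}
\label{cor:membership}
For every standard objective, with arbitrary processing and release times, the
decision problem is in XALP for treewidth and in XNLP for pathwidth.
\end{corollary}

\begin{proof}
Let $T$ be the right side of~\eqref{eq:trivial}, which is polynomial in $|I|$.
Traverse the decomposition depth first. On entering a node, guess a local
schedule, check that it agrees with that of the parent, and combine the costs
of the new jobs into a running total. Push the local schedule before descending
to a child, and pop it on returning. Accept if all checks succeed and the total
is within the given bound. This takes polynomial time and $O((t+1)\log|I|)$
space outside the stack, where $t$ is the width. On a path we never return, so
the stack is not needed.
\qed
\end{proof}

\section{Bounded Processing Times}
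\label{section:bounded}

In this section all release times are zero. To use Theorem~\ref{thm:dp}, we need
a better bound than~\eqref{eq:trivial}.

\begin{lemma}
\label{lem:horizon}
If $p_j\leq p$ for all jobs and $G$ has treewidth at most $t$, where $t\geq 1$,
then every minimal schedule has $C_{\max}\leq(2p-1)(t\log n+1)$.
\end{lemma}

\begin{proof}
Let $P=2p-1$, and call $\lceil C_j/P\rceil$ the \emph{level} of job $j$. We first
show that $j$ has a neighbor on every lower level $i\geq 1$. Starting $j$ at time
$s=(i-1)P$ would move it earlier. So, by minimality, some neighbor of $j$
overlaps $[s,s+p_j)$. This neighbor completes after time $s$. It starts by time
$s+p-1$, and so completes by time $s+2p-1=iP$. Its level is therefore $i$.

Let $q$ be the highest level. For $1\leq i\leq q$, let $n_i$ be the number of
jobs of level at least $i$, and consider the subgraph that they induce. A job of
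level $h$ has at least $h-i$ neighbors of lower level in this subgraph, so there
are at least $n_{i+1}+\cdots+n_q$ edges. There are also at most $t(n_i-1)$ edges,
because we can repeatedly delete a vertex of degree at most $t$ until one vertex
remains. Thus
\[
n_i\geq 1+\frac{n_{i+1}+\cdots+n_q}{t}.
\]
By downward induction on $i$, summing a geometric series, we get
$n_i\geq(1+1/t)^{q-i}$. Since $(1+1/t)^t\geq 2$, it follows that
$n=n_1\geq 2^{(q-1)/t}$, that is, $q\leq t\log n+1$. Finally,
$C_{\max}\leq Pq$.
\qed
\end{proof}

For $p=1$ this is exactly the bound $tw\cdot\log n+1$ of~\cite{TP,BHL}.

\begin{theorem}
\label{thm:fpt}
For every separable objective, \threefield{P_n}{conc,p_j\leq p}{\ast} can be
solved in time $O^*((p\cdot tw)^{O(tw)})$. If a tree decomposition of width $t$
is given, it can be solved in time $O^*(((2p-1)(t\log n+1))^{t+1})$.
\end{theorem}

\begin{proof}
We may take $p=\max_j p_j$. The second bound follows from Theorem~\ref{thm:dp}
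and Lemma~\ref{lem:horizon} with $T=\lfloor(2p-1)(t\log n+1)\rfloor$. For the
first, compute a decomposition of width $t\leq 2tw+1$ and put $m=t+1$. Then
$T\leq 4pm\ln(2n)$. The familiar inequality $x^m\leq m!\,e^x\leq m^me^x$ for
$x\geq 0$, applied to $x=\ln(2n)$, gives
\[
T^{m}\leq(4pm^2)^m\cdot 2n .
\]
As $m\leq 2tw+2$, the first bound follows.
\qed
\end{proof}

\section{Unbounded Processing Times}
\label{section:unbounded}

We now allow arbitrary processing times, still without release times. Fix an
instance $(H,k,\chi)$ of \textsc{Precoloring Extension}.

\subsection{The Makespan objective}

We first express the instance by deadlines. Give the unit job $v\in V$ the
deadline $\delta_v=u_v$. If $\ell_v>1$, attach to $v$ a pendant job whose
processing time and deadline both equal $\ell_v-1$. To meet its deadline, this
job must occupy $[0,\ell_v-1)$, which is possible exactly when $C_v\geq\ell_v$.
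So the resulting set $J$ of jobs has a feasible schedule that meets all
deadlines if and only if $(H,k,\chi)$ has a solution. All deadlines lie in
$\{1,\ldots,k\}$.

To remove the deadlines, add
\begin{itemize}
\item a job $z$ of length $k$, in conflict with all of $J$;
\item a pendant job $z'$ of length $k$, attached to $z$;
\item for each $j\in J$, a pendant job $j'$ of length $2k-\delta_j$, attached
to $j$.
\end{itemize}

\begin{lemma}
\label{lem:deadlines}
The jobs of $J$ can be feasibly scheduled within their deadlines if and only if
the enlarged instance has a feasible schedule with $C_{\max}\leq 2k$.
\end{lemma}

\begin{proof}
Given a schedule of $J$ that meets the deadlines, run $z'$ in $[0,k)$, $z$ in
$[k,2k)$, and each $j'$ in $[\delta_j,2k)$.

Conversely, suppose that $C_{\max}\leq 2k$. Then $z$ and $z'$ together fill
$[0,2k)$. Reversing time if necessary, we may assume that $z$ runs in $[k,2k)$.
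Every $j\in J$ then starts before time $k$. The job $j'$ has length at least
$k$, so it does not fit before $j$ and must follow it. Hence
$C_j+(2k-\delta_j)\leq 2k$, that is, $C_j\leq\delta_j$.
\qed
\end{proof}

Together with Corollary~\ref{cor:membership}, this proves:

\begin{theorem}
\label{thm:makespan}
\threefield{P_n}{conc}{C_{\max}} is XALP-complete for treewidth and
XNLP-complete for pathwidth.
\end{theorem}

\subsection{Total completion time}
\label{subsection:sum}

For $v\in V$ and an integer $c\geq 1$, define the \emph{price}
\[
\pi_v(c)=
\begin{cases}
Nk^2 & \text{if } c\in\Lambda_v,\\
Nk^2+Nk & \text{otherwise.}
\end{cases}
\]
Take the unit jobs $V$, all released at time $0$, and attach pendant jobs to
them in any way. With Section~\ref{section:release} in mind, we allow the pendant
jobs to have release times. The \emph{delay} of a pendant job $x$ is
$C_x-r_x-p_x$. Once the jobs of $V$ are scheduled, it is optimal to run each
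pendant job as early as possible, and its delay then depends only on the
completion time of its neighbor. Let $f_v(c)$ be $c$ plus the total delay of the
pendant jobs of $v$ when $C_v=c$. Let $R$ be the sum of $r_x+p_x$ over all
pendant jobs $x$.

\begin{lemma}
\label{lem:prices}
Suppose that $\pi_v(c)\leq f_v(c)<\pi_v(c)+c$ for all $v\in V$ and $c\geq 1$.
Then $(H,k,\chi)$ has a solution if and only if some feasible schedule has
$\sum C_j<R+N^2k^2+Nk$.
\end{lemma}

\begin{proof}
The least total completion time is the minimum of $R+\sum_{v\in V}f_v(C_v)$ over
the proper colorings $C$ of $H$ with positive integers. If $C$ is a solution,
each of the $N$ terms is less than $Nk^2+k$. If it is not, each term is at least
$Nk^2$, and one is at least $Nk^2+Nk$.
\qed
\end{proof}

\begin{theorem}
\label{thm:sum}
\threefield{P_n}{conc}{\sum C_j} is XALP-complete for treewidth and
XNLP-complete for pathwidth.
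\end{theorem}

\begin{proof}
Let $b_v(c)=\lceil\pi_v(c)/c\rceil$. This function is nonincreasing: for $c>k$
the price is constant, and for $c\leq k$ we have
\[
\frac{\pi_v(c+1)}{\pi_v(c)}\leq\frac{k+1}{k}\leq\frac{c+1}{c}.
\]
Moreover, $b_v(c)=1$ for $c\geq Nk^2+Nk$. For each $s\geq 1$, attach to $v$
exactly $b_v(s)-b_v(s+1)$ pendant jobs of length $s$, released at time $0$.

Suppose that $C_v=c$. A pendant job of length less than $c$ fits before $v$ and
has no delay. The other $b_v(c)-1$ pendant jobs of $v$ must follow $v$, and each
has delay $c$. Thus $f_v(c)=c\lceil\pi_v(c)/c\rceil$, and
Lemma~\ref{lem:prices} gives hardness. Membership is
Corollary~\ref{cor:membership}.
\qed
\end{proof}

\section{Non-Zero Release Times}
\label{section:release}

With release times, makespan stays tractable for short jobs, by the time
reversal used in~\cite{BHL}.

\begin{theorem}
\label{thm:reversal}
\threefield{P_n}{conc,p_j\leq p,r_j\geq 0}{C_{\max}} can be solved within the
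time bounds of Theorem~\ref{thm:fpt}.
\end{theorem}

\begin{proof}
For any $K$, reversing time in $[0,K]$ preserves disjointness, and exchanges the
intervals inside $[r_j,K)$ with those inside $[0,K-r_j)$. So the optimal
makespan is the minimum of $\max_j(C_j+r_j)$ over the schedules that are feasible
without release times. This objective is separable, so Theorem~\ref{thm:fpt}
applies.
\qed
\end{proof}

The other objectives are hard already for unit jobs.

\begin{theorem}
\label{thm:release}
For each of the objectives $\sum C_j$, $L_{\max}$, and $WC_{\max}$, the problem
\threefield{P_n}{conc,p_j=1,r_j\geq 0}{\ast} is XALP-complete for treewidth and
XNLP-complete for pathwidth.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{cor:membership}. For hardness, fix $(H,k,\chi)$.

For $\sum C_j$ we use the setting of Section~\ref{subsection:sum}. For each
$v\in V$ and $c\geq 1$, attach to $v$ exactly $\max\{0,\pi_v(c)-c\}$ unit pendant
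jobs released at time $c-1$. Each of them has delay $1$ if $C_v=c$, and no delay
otherwise. Thus $f_v(c)=\max\{c,\pi_v(c)\}$, and Lemma~\ref{lem:prices} applies.

For the other two objectives, take $G=H$ and $r_v=\ell_v-1$, which enforces
$C_v\geq\ell_v$. It remains to enforce $C_v\leq u_v$ for all $v$. With
$d_v=u_v$, this is the condition $L_{\max}\leq 0$. With
$w_v=\lfloor k^2/u_v\rfloor$, it is the condition $WC_{\max}\leq k^2$. Indeed,
$w_v\geq k\geq u_v$, and so
\[
w_vu_v\leq k^2<(w_v+1)u_v\leq w_v(u_v+1).
\]
(The threshold in~\cite{BHL} is $k$. We use $k^2$ so that rounding the weights
cannot relax a deadline.)
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Part (a) is Theorems~\ref{thm:fpt} and~\ref{thm:reversal}. In part (b),
membership is Corollary~\ref{cor:membership}. Setting due dates to $0$ or
weights to $1$ shows that every sum objective contains $\sum C_j$, that every
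maximum objective contains $C_{\max}$, and that $WL_{\max}$ contains $L_{\max}$.
Hardness therefore follows from Theorems~\ref{thm:makespan} and~\ref{thm:sum}
for arbitrary processing times, and from Theorem~\ref{thm:release} for unit jobs
with release times.
\qed
\end{proof}

\section{Discussion}

Two of the arguments use less than their setting provides.
Lemma~\ref{lem:horizon} needs only that $G$ is $t$-degenerate. The two reductions
to $\sum C_j$ work unchanged for arbitrary lists
$\Lambda_v\subseteq\{1,\ldots,k\}$. They thus turn any instance of \textsc{List
Coloring} with polynomially many colors into a scheduling instance by adding
only vertices of degree one.

Our proofs do not cover the preemptive variants raised in~\cite{BHL}. Both
reductions of Section~\ref{section:unbounded} depend on a long pendant job having
to run entirely before or entirely after its neighbor, and preemption removes
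this constraint.

\end{document}
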